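# A Short Martingale Proof of the Cluster Bound on Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Lever's bound on Rademacher complexity in terms of a clustering of the data, with the original constants. Both terms of the bound follow from one telescoping inequality and Cauchy–Schwarz. The proof uses no conjugate function, no duality theorem and no tuned parameter.

## 1 INTRODUCTION

We revisit the main theorem of (Lever, 2010, Theorem 3.2). It concerns hypotheses whose complexity is measured by a strongly convex function, and it bounds their Rademacher complexity by two terms: one counts the clusters in the sample, and the other measures their spread. The complexity estimates for transductive and semi-supervised learning in that paper are consequences of it.

The original proof treats the two terms by different methods. The first is estimated cluster by cluster. The second follows (Kakade et al., 2008) and rests on the theorem that the conjugate of a strongly convex function is strongly smooth. The streamlined treatment of the unclustered bound in (Kakade et al., 2012) rests on the same theorem.

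We work instead with the hypothesis that best fits the random signs. As the signs are revealed one at a time, its conditional mean moves, and the Rademacher complexity is controlled by the size of these moves. Strong convexity limits the moves in norm, and boundedness limits them at each cluster center. These two limits give the two terms.

The tools have a history. The telescoping inequality is the martingale cotype argument of (Pisier, 1975). Following the conditional mean of an optimal decision is a technique from Bayesian regret analysis (Bubeck et al., 2015; Lattimore and Szepesvári, 2019). Our contribution is to show that one such martingale yields the whole cluster bound. No result from these works is assumed below.

## 2 PRELIMINARIES

Let $\mathcal X$ be a set and $V$ a vector space of real functions on $\mathcal X$, equipped with a seminorm $\|\cdot\|$. Lever's setting is the case of linear functions and a norm. A *complexity measure* is a function $F:\mathcal U\to\mathbb R_{\ge0}$ on a convex set $\mathcal U\subseteq V$.¹ For a hypothesis class $\mathcal H\subseteq\mathcal U$ and $\alpha>0$ we write

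$$\mathcal H_\alpha:=\{h\in\mathcal H : F(h)\le\alpha\},$$

and we suppose that this set is nonempty.

**Definition** Let $\sigma=(\sigma_1,\dots,\sigma_m)$ be uniform on $\{-1,1\}^m$. For a sample $\mathcal S=\{x_1,\dots,x_m\}$, with repetitions allowed, the *empirical Rademacher complexity* is

$$\widehat{\mathcal R}_{\mathcal S}(\mathcal H):=\mathbb E\left[\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_ih(x_i)\right].$$

Its mean over a random sample is the *Rademacher complexity* $\mathcal R_m(\mathcal H):=\mathbb E_{\mathcal S}[\widehat{\mathcal R}_{\mathcal S}(\mathcal H)]$.

An expectation without a subscript is always over $\sigma$, and so is a finite average.

¹ In (Lever, 2010) the convex domain is stated in Lemma 3.1 and left implicit in Theorem 3.2, whose proof uses that lemma. It cannot simply be dropped. On $\{-1,1\}^m$ the function $\frac12(\|h\|_2^2-m)$ vanishes and satisfies the gradient inequality of Section 3.2 with $\kappa=1$. Take $\mathcal X$ to be the probability simplex and the sample to be its $m$ vertices, in one cluster. Then (3) below would give $1\le1/\sqrt m$ as $\alpha\to0$.

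## 3 FROM CLUSTER STRUCTURE TO COMPLEXITY

**Definition** A *clustering* of a collection of points of $\mathcal X$ is a partition $\mathcal C=\{\mathcal C_k\}$ of it, together with a *center* $c_k\in\mathcal X$ for each part. We write $c(x):=c_k$ for $x\in\mathcal C_k$.

Lever chooses each center to minimize the sum of squared distances to its cluster. We allow any choice.

### 3.1 THE IMPLIED METRIC

As in (Lever, 2010), distances in $\mathcal X$ are measured by the *implied metric*

$$d(x,x'):=\sup\{|g(x)-g(x')| : g\in V,\ \|g\|\le1\},$$

which for linear functions is the dual norm $\|x-x'\|^*$. Whenever $d(x,x')$ is finite, rescaling $g$ shows that

$$|g(x)|\le|g(x')|+d(x,x')\,\|g\|\qquad\text{for all }g\in V.\tag{1}$$

### 3.2 BOUNDING THE COMPLEXITY

We need strong convexity only at midpoints.

**Definition** For $\kappa>0$, a real function $f$ on a convex set is *$\kappa$-strongly convex* w.r.t. $\|\cdot\|$ if, whenever $v+w$ and $v-w$ lie in the set,

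$$\frac{f(v+w)+f(v-w)}2-f(v)\ge\frac\kappa2\|w\|^2.\tag{2}$$

Lever assumes the gradient inequality $f(u)-f(v)-\langle\nabla f(v),u-v\rangle\ge\frac\kappa2\|u-v\|^2$. Averaging it over $u=v\pm w$ gives (2) with the same $\kappa$. On the real line, $f(t)=t^2$ satisfies (2) with $\kappa=2$.

The following lemma is Pisier's argument, written for a general strongly convex function.

**Lemma 3.1.** *Let $f\ge0$ be $\kappa$-strongly convex on a convex subset of a seminormed space. Let $g$ be a function of $\sigma$ with values in that subset, and put $g_i:=\mathbb E[g\mid\sigma_1,\dots,\sigma_i]$ for $0\le i\le m$. Then*

$$\sum_{i=1}^m\mathbb E\|g_i-g_{i-1}\|^2\le\frac2\kappa\,\mathbb Ef(g).$$

**Proof** Each $g_i$ is an average of values of $g$, so it lies in the domain of $f$. Given $\sigma_1,\dots,\sigma_{i-1}$, the two equally likely values of $g_i$ have the form $g_{i-1}\pm w$. Hence (2) gives

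$$\frac\kappa2\,\mathbb E\|g_i-g_{i-1}\|^2\le\mathbb Ef(g_i)-\mathbb Ef(g_{i-1}).$$

Sum over $i$, and use $g_m=g$ and $f(g_0)\ge0$. □

We can now prove the cluster bound.

**Theorem 3.2.** *(Lever, 2010) Let $F$ be $\kappa$-strongly convex w.r.t. $\|\cdot\|$, let $\alpha>0$, and put $B:=\sup_{h\in\mathcal H_\alpha,\,x\in\mathcal X}|h(x)|$. Every sample $\mathcal S=\{x_1,\dots,x_m\}$ and every clustering $\mathcal C$ of $\mathcal S$ satisfy*

$$\widehat{\mathcal R}_{\mathcal S}(\mathcal H_\alpha)\le B\sqrt{\frac{|\mathcal C|}m}+\sqrt{\frac{2\alpha\rho_{\mathcal S}}{m\kappa}},\tag{3}$$

*where $\rho_{\mathcal S}:=\frac1m\sum_{i=1}^md^2(x_i,c(x_i))$. If instead $\mathcal C$ is a clustering of $\mathcal X$, and $\mathcal C_{\mathcal S}$ consists of the clusters that meet the random sample $\mathcal S$, then*

$$\mathcal R_m(\mathcal H_\alpha)\le B\,\mathbb E_{\mathcal S}\left[\sqrt{\frac{|\mathcal C_{\mathcal S}|}m}\right]+\sqrt{\frac{2\alpha}{m\kappa}}\;\mathbb E_{\mathcal S}\left[\sqrt{\rho_{\mathcal S}}\right].\tag{4}$$

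**Proof** For (3) we may suppose that $B$ and $\rho_{\mathcal S}$ are finite. A hypothesis can be chosen separately for each sign vector, so $m\widehat{\mathcal R}_{\mathcal S}(\mathcal H_\alpha)$ is the supremum of $\mathbb E\sum_i\sigma_ih(x_i)$ over all $\mathcal H_\alpha$-valued functions $h$ of $\sigma$. Fix such an $h$, and put

$$h_i:=\mathbb E[h\mid\sigma_1,\dots,\sigma_i],\qquad\Delta_i:=h_i-h_{i-1}.$$

Lemma 3.1, applied to $h$ with $f=F$ and to each real variable $h(c_k)$ with $f(t)=t^2$, gives

$$\sum_i\mathbb E\|\Delta_i\|^2\le\frac{2\alpha}\kappa,\qquad\sum_i\mathbb E\big[\Delta_i(c(x_i))^2\big]\le\sum_k\sum_i\mathbb E\big[\Delta_i(c_k)^2\big]\le|\mathcal C|B^2.\tag{5}$$

Conditioning on $\sigma_1,\dots,\sigma_i$ gives $\mathbb E[\sigma_ih(x_i)]=\mathbb E[\sigma_ih_i(x_i)]$, and $\mathbb E[\sigma_ih_{i-1}(x_i)]=0$ by independence. So by (1), and then Cauchy–Schwarz with (5),

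$$\begin{aligned}
\mathbb E\sum_i\sigma_ih(x_i)&=\mathbb E\sum_i\sigma_i\Delta_i(x_i)\\
&\le\mathbb E\sum_i|\Delta_i(c(x_i))|+\mathbb E\sum_id(x_i,c(x_i))\,\|\Delta_i\|\\
&\le\sqrt{m\cdot|\mathcal C|B^2}+\sqrt{m\rho_{\mathcal S}\cdot\frac{2\alpha}\kappa}.
\end{aligned}$$

Dividing by $m$ proves (3). For (4), apply (3) to the clustering induced on $\mathcal S$, which has $|\mathcal C_{\mathcal S}|$ parts, and average over $\mathcal S$. □

Since the centers are arbitrary, (4) holds whether they are inherited from $\mathcal C$ or recomputed on each sample. The proof also shows that $B$ need only bound the hypotheses at the centers. It requires no differentiability, closedness, completeness or attainment of suprema.

#### 3.2.1 Comparison

We compare the argument with that of (Lever, 2010), term by term.

| | Original proof | Present proof |
|---|---|---|
| Reduction | Split the supremum into one for each center and one for the residuals | Replace $h(x_i)$ by $\Delta_i(x_i)$ and use (1) |
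| Cluster term | Bound $\mathbb E\lvert\sum\sigma_i\rvert$ in each cluster, then use concavity over the cluster sizes | Lemma 3.1 and Cauchy–Schwarz |
| Spread term | Introduce the conjugate $F^*$, invoke the duality theorem to get its smoothness, iterate the smoothness inequality, apply Fenchel's inequality at a scale $\lambda$, then optimize $\lambda$ | Lemma 3.1 and Cauchy–Schwarz |

The saving comes from telescoping $F$ itself. The one-step inequality is then the hypothesis (2), whereas the one-step inequality for $F^*$ must first be derived from strong convexity, and its conclusion must afterwards be converted back into a bound over $\mathcal H_\alpha$.

The other proofs known to us of the unclustered bound keep these costs. That of (Kakade et al., 2012) retains the conjugate, the duality theorem and the scale $\lambda$. One can also bound Rademacher complexity by the regret of an online algorithm (see Orabona, Theorem 16.4), but the algorithm must then be constructed, analyzed and tuned. In either case the cluster term remains to be handled.

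The closest arguments to ours come from Bayesian regret analysis, in the line of work begun by (Russo and Van Roy, 2016). In (Bubeck et al., 2015, Section 2.1) regret is bounded by the variation of the conditional mean of the best decision in hindsight. In (Lattimore and Szepesvári, 2019, Theorem 3) a convex potential is telescoped along a martingale and combined with Cauchy–Schwarz, and (Zimmert and Lattimore, 2019) relates that method to mirror descent. Our treatment of the spread term is this technique for losses with random signs, where each step has two outcomes and derivatives become unnecessary. The further observation is that the cluster term is the same inequality for the same martingale, evaluated at the centers.

## 4 APPLICATION TO TRANSDUCTION

We check that the transductive complexity bounds (Lever, 2010, Corollaries 4.1 and 4.2) follow with their original constants. Let $\mathcal S$ consist of $m$ points drawn uniformly without replacement from an $n$-point set $\mathcal I\subseteq\mathcal X$, and write $\mathcal R^{\rm trs}_m$ for the resulting Rademacher complexity. For a clustering $\mathcal C$ of $\mathcal I$, put $\rho:=\frac1n\sum_{x\in\mathcal I}d^2(x,c(x))$.

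**Corollary 4.1.** *With $F$, $\alpha$ and $B$ as in Theorem 3.2,*

$$\mathcal R^{\rm trs}_m(\mathcal H_\alpha)\le B\,\mathbb E_{\mathcal S}\left[\sqrt{\frac{|\mathcal C_{\mathcal S}|}m}\right]+\sqrt{\frac{2\alpha\rho}{m\kappa}}.$$

**Proof** Average (3) over $\mathcal S$, keeping the centers of $\mathcal C$. Each sample point is uniform on $\mathcal I$, so $\mathbb E_{\mathcal S}\sqrt{\rho_{\mathcal S}}\le\sqrt{\mathbb E_{\mathcal S}\rho_{\mathcal S}}=\sqrt\rho$. □

Now let $L$ be the Laplacian of a connected graph with positive edge weights, and $L^+$ its pseudoinverse. Identify the vertices with the standard basis $\mathcal I=\{e_1,\dots,e_n\}$ of $\mathbb R^n$. Take $\mathcal X$ to be their convex hull, which contains every cluster centroid. Let $h\in V=\mathbb R^n$ act by $h(x)=h^\top x$, with seminorm $\|h\|=\sqrt{h^\top Lh}$.

For $x,x'\in\mathcal X$ the coordinates of $z=x-x'$ sum to zero, so $z=LL^+z$. Cauchy–Schwarz for the form $L$ gives $|h^\top z|\le\|h\|\sqrt{z^\top L^+z}$, with equality at $h=L^+z$. Thus $d^2(x,x')=z^\top L^+z$, which between vertices is the effective resistance.

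**Corollary 4.2.** *For $\phi>0$, the class $\mathcal H_\phi=\{h\in\{-1,1\}^n : h^\top Lh\le\phi\}$ satisfies, for every clustering $\mathcal C$ of the vertices,*

$$\mathcal R^{\rm trs}_m(\mathcal H_\phi)\le\mathbb E_{\mathcal S}\left[\sqrt{\frac{|\mathcal C_{\mathcal S}|}m}\right]+\sqrt{\frac{\phi\rho}m}.$$

**Proof** The function $F(h)=h^\top Lh$ is nonnegative on $\mathcal U=\mathbb R^n$ and satisfies (2) with $\kappa=2$. Apply Corollary 4.1 with $\mathcal H=\{-1,1\}^n$, $\alpha=\phi$ and $B=1$. □
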